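\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\f}{\bm{f}}
\newcommand{\kk}{\bm{k}}
\newcommand{\at}{\bm{a}}

\begin{document}
\title{Line Spectral Estimation with Failed Rows and Columns: Almost Linearly Many Random Sources in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-dimensional line spectral estimation, one faulty antenna corrupts a whole row or column of the $n\times n$ data matrix. When a constant fraction of the rows fail, total variation minimization with an $\ell_1$ or group-sparse penalty cannot guarantee recovery of more than $\mathcal{O}(n)$ sources. For each fixed $\delta>0$, we give a polynomial-time estimator that recovers $n^{2-\delta}$ off-grid sources with high probability when rows, columns and single samples fail at random, at a small constant rate depending on $\delta$. If the failed rows and columns are chosen by an adversary, it recovers $n^{3/2-\delta}$ sources. The frequencies are assumed to be random and separated by $C/n$ for a large constant $C$. The amplitudes and the corrupted values are arbitrary, and the failures are unknown to the estimator. The error is at most a constant times a given bound on the dense noise, and it tends to zero geometrically if there is none. The results are proved in every fixed dimension $d\ge2$, with exponents $d-\delta$ and $d-1/2-\delta$.
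\end{abstract}

\begin{IEEEkeywords}
Line spectral estimation, spiky noise, sensor failure, continuous dictionary, uncertainty principle.
\end{IEEEkeywords}

\section{Introduction}
Multidimensional line spectral estimation (LSE) asks for the frequencies and amplitudes of $r$ sinusoids from samples on an integer box. In bistatic MIMO radar, for example, the rows of the data matrix correspond to receivers and the columns to transmitters. An $n\times n$ matrix has room for on the order of $n^2$ sources, but it is produced by only $2n$ devices. A device that saturates or breaks down therefore spoils $n$ samples together. This paper asks how much of the capacity of the array survives when an unknown constant fraction of its devices report arbitrary values.

Total variation (TV) minimization recovers separated frequencies from clean samples \cite{candes}. Fernandez-Granda et al. \cite{demix} analyzed it with an $\ell_1$ penalty for spiky noise. Valiulahi, Haddadi and Amini \cite{vha}, whose work is our starting point, carried this analysis to two dimensions. They allow on the order of $n^2/\log^2n$ sources and as many spikes. Both proofs need the samples to be corrupted independently, and both use random phases for the sources and the spikes. The failure of a device produces noise that has neither independent locations nor random phases.

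Other guarantees known to us allow far fewer sources. Coherence bounds for $s$ arbitrary corruptions require $rs=\mathcal{O}(n^2)$ \cite{studer}. Robust Hankel matrix completion tolerates a constant fraction of independently placed outliers for about $n$ sources, up to logarithmic factors \cite{emac}. Methods that use the low rank of the data matrix \cite{xu}, or treat its columns as snapshots with common frequencies \cite{mmv}, need $r<n$ in our setting. Algorithms for defective arrays and impulsive noise continue to be developed \cite{tcda,orf}. We know of no guarantee for a constant fraction of unknown corrupted rows and columns when $r$ is much larger than $n$. In that regime no single row or column has any redundancy.

Our main contribution is a polynomial-time estimator for this regime. With a small constant rate of random failures, it recovers $n^{2-\delta}$ sources with random separated frequencies. The exponent $2$ cannot be exceeded even with clean data. With adversarial rows and columns, it recovers $n^{3/2-\delta}$ sources, which is well beyond the square root of the number of samples. We also show that the program of \cite{vha} is limited to $\mathcal{O}(n)$ and $\mathcal{O}(1)$ sources in these two situations, whatever its regularization parameter.

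The estimator alternates between discarding the largest residuals and refitting the sources, in the spirit of \cite{spin,bhatia}. The usual analysis of such a scheme needs every sparse spectrum to be incoherent with every small set of samples, and Dirac combs show that this is false. We enforce incoherence only against the set that is about to be discarded. The true frequencies are incoherent with every small set, so any violation points mostly at false frequencies, which can then be removed cheaply. The same device keeps the estimate from crowding along lines in the frequency domain, which is where failed rows and columns leave their trace.

Several ingredients are borrowed. The removal rule combines the local-ratio method \cite{localratio} with the filtering idea of robust statistics \cite{filter}. It acts as an approximate model projection in the sense of \cite{his}. Sparsity per row and column is the standard hypothesis of deterministic robust PCA \cite{cspw}. The probabilistic input consists of Bourgain's $\Lambda(p)$ theorem \cite{bourgain} and the restricted isometry property of partial Fourier matrices \cite{rv,fr}.

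The result has restrictions that \cite{vha} does not have. The frequencies must be random, or must satisfy the deterministic conditions of Section \ref{sec.est}, and the separation constant is large. We have not optimized the constants or the degree of the running time, and we report no experiments.

Section \ref{sec.form} describes the model and Section \ref{sec.main} states the main theorem. Section \ref{sec.est} constructs the estimator. Section \ref{sec.tv} proves the limits of TV minimization, and Section \ref{sec.con} concludes. The remaining proofs are in the Appendix.

\textbf{Notation}. The dimension $d\ge2$ is fixed, $J=\{1,\dots,n\}^d$ and $N=n^d$. On the torus $\mathbb{T}^d$, $|\f-\f'|$ is the wrap-around $\ell_\infty$ distance. Arrays in $\mathbb{C}^J$ carry the normalized inner product $\langle\bm U,\bm V\rangle=N^{-1}\sum_{\kk}U_{\kk}\overline{V_{\kk}}$, with norm $\|\cdot\|$. The array $\bm U_E$ agrees with $\bm U$ on $E\subset J$ and vanishes elsewhere. The atom $\at(\f)=(e^{j2\pi\f^T\kk})_{\kk\in J}$ has norm one, and $\F\nu=\int\at(\f)\,d\nu(\f)$. We write $[\f]=\lfloor n\f\rfloor\in\mathbb{Z}_n^d$, and $[S]$ for the image of a set $S$. A \emph{line} of $\mathbb{Z}_n^d$ is obtained by fixing all coordinates but one. A Bernoulli$(p)$ set contains each element independently with probability $p$. Constants depend only on $d$ unless stated otherwise.

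\section{Problem Formulation}\label{sec.form}
The spectrum is $\mu=\sum_{i=1}^r x_i\delta_{\f_i}$, with frequencies $T=\{\f_1,\dots,\f_r\}\subset\mathbb{T}^d$ and amplitudes $x_i\in\mathbb{C}$. We observe
\begin{equation}\label{model}
\bm Y=\bm X+\bm Z+\bm W,\qquad \bm X=\F\mu .
\end{equation}
The dense noise satisfies $\|\bm W\|\le\xi$ for a known $\xi>0$. The spiky noise $\bm Z$ takes arbitrary values on an unknown set $\Omega\subset J$ and is zero elsewhere.

For each nonempty $I\subset\{1,\dots,d\}$, let $\Lambda_I\subset\{1,\dots,n\}^I$ be a set of failures, and put
\begin{equation}\label{omega}
\Omega=\bigcup_I\Omega_I,\qquad \Omega_I=\{\kk\in J:\ \kk_I\in\Lambda_I\}.
\end{equation}
For $d=2$, the set $\Lambda_{\{1\}}$ lists the failed rows and $\Lambda_{\{2\}}$ the failed columns. The set $\Lambda_{\{1,2\}}$ lists isolated spikes, as in \cite{vha}.

We speak of \emph{random failures of rate $p$} if every $\Lambda_I$ is a Bernoulli$(p)$ set. We speak of \emph{adversarial failures of rate $p$} if the sets with $|I|=1$ are instead arbitrary sets of at most $pn$ elements. These may be chosen with knowledge of everything else.

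\section{Recovery Under Row and Column Failures}\label{sec.main}
Throughout, $\rho=\rho_0/n$, where $\rho_0\ge4$ is the constant of Lemma \ref{lem.orth}. A set is \emph{$\rho$-separated} if its distinct points are at distance at least $\rho$. A measure is $\rho$-separated if its support is.

\begin{defn}\label{def.random}
The frequencies are \emph{random} if $T$ is $3\rho$-separated almost surely and each $\f_i$, given $\f_1,\dots,\f_{i-1}$, has a density bounded by $2$.
\end{defn}

If $r(6\rho)^d\le1/2$, this includes the uniform distribution on $3\rho$-separated configurations. It also includes drawing each frequency uniformly among the positions allowed by the previous ones.

Let $\mu'$ be a $\rho$-separated estimate. An atom $x'\delta_{\f'}$ of $\mu'$ is \emph{genuine} if it is within $1/n$ of a source $x\delta_{\f}$, in which case the two are \emph{matched}. Otherwise it is \emph{spurious}. By separation, the matching is one-to-one. The parameter error $D(\mu')$ is defined by
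\begin{align}\label{defD}
D(\mu')^2={}&\sum_{\text{matched}}\big(|x-x'|^2+n^2|\f-\f'|^2|x'|^2\big)\nonumber\\
&+\sum_{\text{spurious}}|x'|^2+\sum_{\text{unmatched sources}}|x|^2 .
\end{align}

\begin{thm}\label{thm.main}
Let $d\ge2$ and $0<\delta<1$. There are constants $c,C>0$, depending only on $d$ and $\delta$, with the following property. Let $n\ge C$, let the frequencies be random, and assume one of the following:
\begin{enumerate}
\item[(a)] $r\le n^{d-\delta}$, with random failures of rate $p\le c$;
\item[(b)] $r\le n^{d-1/2-\delta}$, with adversarial failures of rate $p\le c$;
\item[(c)] $r\le cN/\log^4N$, with random failures of rate $p\le c/\log^4N$.
\end{enumerate}
Then, with probability at least $1-Cn^{-\delta/2}$, the estimator of Section \ref{sec.est} returns a $\rho$-separated measure $\hat\mu$ with
\begin{equation}\label{mainbound}
\|\F\hat\mu-\bm X\|\le400\,\xi,\qquad D(\hat\mu)\le C\xi .
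\end{equation}
This holds simultaneously for all amplitudes, all $\bm Z$ supported on $\Omega$, all $\xi>0$ and $\|\bm W\|\le\xi$, and in case (b) all choices of the adversary. The estimator uses $N^{\mathcal{O}(1)}\log(2+\|\bm X\|/\xi)$ operations.
\end{thm}

Operations are counted in real arithmetic, including rounding and elementary functions. If $\bm W=\bm 0$, then $\xi$ is simply the desired accuracy. In that case the sources, and the spiky noise through $\bm Y-\F\hat\mu$, are obtained to any precision in time linear in the number of digits. No bound on the dynamic range of the amplitudes is needed, and neither the error nor the running time bound depends on the size of $\bm Z$.

\section{Construction of the Estimator}\label{sec.est}
For a finite set $S\subset\mathbb{T}^d$ and $E\subset J$, define the coherence
\begin{equation}
\gamma(S,E)=\max_{\sum|x_{\f}|^2\le1}\Big\|\Big(\sum_{\f\in S}x_{\f}\at(\f)\Big)_E\Big\| .
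\end{equation}
By duality, $\gamma(S,E)^2$ is the maximum of $\sum_{\f\in S}|\langle\bm U,\at(\f)\rangle|^2$ over arrays $\bm U$ supported on $E$ with $\|\bm U\|\le1$.

The map $\f\mapsto[\f]$ is injective on $\rho$-separated sets. Such a set $S$ is \emph{$(K,G)$-regular} if every line contains at most $K$ points of $[S]$, and at most $G$ ordered pairs of points of $[S]$ with any given nonzero difference. We allow $G=\infty$.

The estimator has parameters $s,K,G$, which depend only on $n,d,\delta$ and the case of Theorem \ref{thm.main}. It also uses $C_0=e^{2\pi d}$ and a small constant $\eta$, fixed in Section \ref{pf.det}.

It starts with $\hat\mu=0$ and $\sigma=2(\|\bm Y_{E_0^c}\|+\xi)$, where $E_0$ indexes $s$ entries of $\bm Y$ of largest modulus. As long as $\sigma>400\xi$, it performs the following three steps and then halves $\sigma$.

\textbf{Step 1 (pruning).} Set $\tilde\mu=\hat\mu$, and give each atom a budget equal to the squared modulus of its amplitude. Let $S$ be the current support of $\tilde\mu$. Let $E$ index $s$ entries of $\bm Y-\F\tilde\mu$ of largest modulus. Look for one of the following violations, each of which defines scores $\psi\ge0$ on $S$.
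\begin{enumerate}
\item[(i)] $\gamma(S,E)>2C_0\eta$. Find a unit-norm $\bm U$ supported on $E$ for which the scores $\psi(\f)=|\langle\bm U,\at(\f)\rangle|^2$ sum to more than $4C_0^2\eta^2$.
\item[(ii)] A line contains more than $2K$ points of $[S]$. Let $\psi$ be the indicator of these atoms.
\item[(iii)] A line contains more than $2G$ ordered pairs of $[S]$ with the same nonzero difference. Let $\psi(\f)$ count the pairs that contain $[\f]$.
\end{enumerate}
If there is a violation, subtract $t\psi$ from the budgets, with the largest $t$ that keeps them nonnegative. Delete the atoms whose budget is now zero, leaving the other amplitudes unchanged. Recompute $S$ and $E$, and repeat until there is no violation.

\textbf{Step 2 (imputation).} Let $\bm V$ equal $\F\tilde\mu$ on $E$ and $\bm Y$ on $E^c$.

\textbf{Step 3 (refitting).} Let $\mathcal{C}_0=n^{-d-1}\mathbb{Z}^d\cap[-1,1]^d$. Let $\mathcal{C}\subset\mathbb{T}^d$ be the union of $\mathcal{C}_0$ and the sets $\f'+(\sigma/|x'|)\mathcal{C}_0$, over the atoms $x'\delta_{\f'}$ of $\hat\mu$ with $|x'|\ge\sigma$. Starting from $\mu'=\hat\mu$, consider two kinds of moves:
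\begin{itemize}
\item delete one atom;
\item choose $\f\in\mathcal{C}$, delete all atoms at distance less than $\rho$ from $\f$, and insert an atom at $\f$ with the amplitude that minimizes $\|\bm V-\F\mu'\|$.
\end{itemize}
Make a move whenever it lowers $\|\bm V-\F\mu'\|^2$ by more than $\sigma^2/(200N)$. When no such move is left, set $\hat\mu=\mu'$.

All steps preserve $\rho$-separation. The next proposition gives deterministic conditions for success.

\begin{prop}\label{prop.det}
(Proof in Section \ref{pf.det}). Let $n$ be larger than a constant, and let $T$ be $3\rho$-separated. Let $\Omega$ be any subset of $J$, and assume:
\begin{enumerate}
\item[(A1)] $|\Omega|\le s$, and $\gamma(T,E)\le\eta$ whenever $|E|\le s$;
\item[(A2)] every $\rho$-separated set whose points all lie within $1/n$ of $T$ is $(K,G)$-regular;
\item[(A3)] $\gamma(S,\Omega)\le\eta$ for every $(2K,2G)$-regular set $S$.
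\end{enumerate}
Then (\ref{mainbound}) and the operation count of Theorem \ref{thm.main} hold for all data of the form (\ref{model}).
\end{prop}

\begin{prop}\label{prop.rand}
(Proof in Section \ref{pf.rand}). In each case of Theorem \ref{thm.main} there are $s,K,G$ for which (A1)--(A3) hold with probability at least $1-Cn^{-\delta/2}$. In case (b) they hold for all choices of the adversary at once.
\end{prop}

The conditions do not involve the amplitudes, $\bm Z$ or $\bm W$. The two propositions therefore prove Theorem \ref{thm.main}.

\section{Limits of Total Variation Minimization}\label{sec.tv}
Let $d=2$ and $\bm W=\bm0$, and consider
\begin{equation}\label{ptn}
\min_{\mu',\bm Z'}\ \|\mu'\|_{\mathrm{TV}}+\lambda\|\bm Z'\|_*\quad\text{subject to}\quad\bm Y=\F\mu'+\bm Z' .
\end{equation}
With the entrywise $\ell_1$ norm as $\|\cdot\|_*$, this is the program of \cite{vha}. The natural variant for failed rows and columns uses
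\begin{equation}\label{group}
\|\bm U\|_*=\sqrt n\min_{\bm U=\bm P+\bm Q}\Big(\sum_i\|\bm P_{i,:}\|_2+\sum_l\|\bm Q_{:,l}\|_2\Big),
\end{equation}
where $\|\cdot\|_2$ is the Euclidean norm. A constant offset on the failed rows defeats both.

\begin{prop}\label{prop.tv}
Let $T$ be any set of $r$ frequencies. Let $A$ be a set of rows, and let $\bm Z$ equal one on these rows and zero elsewhere. If $r|A|>n^2$, there are amplitudes $x_i=\pm1$ such that $(\mu,\bm Z)$ is not a minimizer of (\ref{ptn}), for either penalty and any $\lambda>0$. If $A$ consists of the multiples of an integer $q$, the same holds as soon as $r|A|^2>n^2$.
\end{prop}

\begin{IEEEproof}
Both penalties satisfy $\|\bm U\|_*\le N\|\bm U\|$ by the Cauchy--Schwarz inequality. Both also satisfy $\|\bm Z\|_*\ge n|A|$. For (\ref{group}), this follows by pairing $\bm Z=\bm P+\bm Q$ with $\bm Z$, whose rows and columns have Euclidean norm at most $\sqrt n$.

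The mean of $\|\bm X\|^2$ over all signs is $r$, so we can choose signs with $\|\bm X\|_*\le N\sqrt r$. If $\lambda<\sqrt r/N$, then $\lambda\|\bm X\|_*<r=\|\mu\|_{\mathrm{TV}}$, and $(0,\bm X+\bm Z)$ costs less than $(\mu,\bm Z)$.

Otherwise $\lambda\|\bm Z\|_*\ge\sqrt r|A|/n$. The discrete Fourier expansion of the indicator of $A$ gives $\bm Z=\F\nu$, with $\nu$ supported on the points $(l/n,0)$. By Parseval's identity, $\|\nu\|_{\mathrm{TV}}\le\sqrt{|A|}$. If $A$ consists of the multiples of $q$, take instead the uniform probability measure on the points $(l/q,0)$. In both cases the hypothesis gives $\|\nu\|_{\mathrm{TV}}<\lambda\|\bm Z\|_*$, so $(\mu+\nu,\bm0)$ costs less than $(\mu,\bm Z)$.
\end{IEEEproof}

With $|A|=pn$, the two limits are $r\le n/p$ and $r\le1/p^2$.

\section{Conclusion}\label{sec.con}
For random separated frequencies, an $n\times n$ array can lose a small constant fraction of its rows and columns to unknown random faults and still resolve $n^{2-\delta}$ sources, stably and in polynomial time. Two questions remain open. Our failure rate decreases with $\delta$, and we do not know whether a fixed rate of random row and column failures is compatible with $cn^2$ sources in polynomial time. We also do not know whether the exponent $3/2$ for adversarial failures can be improved by an efficient method.

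\section{Appendix}
\subsection{Geometry of Separated Sources}
The first lemma shows that moving frequencies by $1/n$ changes coherence by at most a constant factor.

\begin{lem}\label{lem.pert}
Let $S=\{\f_i\}$ and $S'=\{\f_i'\}$ satisfy $|\f_i-\f_i'|\le1/n$, with the $\f_i$ distinct. For every $E\subset J$ we have $\gamma(S',E)\le C_0\gamma(S,E)$, and
\begin{align}\label{pert}
&\Big\|\Big(\sum_i\big(x_i\at(\f_i)-x_i'\at(\f_i')\big)\Big)_E\Big\|^2\nonumber\\
&\quad\le C\gamma(S,E)^2\sum_i\big(|x_i-x_i'|^2+n^2|\f_i-\f_i'|^2|x_i'|^2\big).
\end{align}
\end{lem}

\begin{IEEEproof}
Write $\f_i'=\f_i+\bm u_i/n$ with $\bm u_i\in[-1,1]^d$. In multi-index notation,
\[
\at(\f_i')_{\kk}=\sum_{\alpha}\frac{(j2\pi)^{|\alpha|}}{\alpha!}(\kk/n)^\alpha\,\bm u_i^\alpha\,\at(\f_i)_{\kk}.
\]
Multiplication by $(\kk/n)^\alpha$ does not increase the norm of an array, and $\sum_\alpha(2\pi)^{|\alpha|}/\alpha!=C_0$. For each $\alpha$, apply the definition of $\gamma(S,E)$ to the coefficients $x_i'\bm u_i^\alpha$. Since $|\bm u_i^\alpha|\le1$, this gives the first claim. For (\ref{pert}), combine the term $\alpha=0$ with $x_i\at(\f_i)$, and use $|\bm u_i^\alpha|\le n|\f_i-\f_i'|$ for $\alpha\ne0$.
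\end{IEEEproof}

Next consider two atoms. Put $\bm v=x\at(\f)-x'\at(\f')$ and $t=\min\{1,n|\f-\f'|\}$. The elementary bounds for the Dirichlet kernel give $\|\at(\f)-\at(\f')\|\le Ct$ and $1-|\langle\at(\f),\at(\f')\rangle|^2\ge ct^2$. Projecting $\bm v$ orthogonally to $\at(\f)$ shows that $t|x'|\le C\|\bm v\|$. The triangle inequality then gives
\begin{equation}\label{two}
|x-x'|+t(|x|+|x'|)\le C\|\bm v\|.
\end{equation}
Hence, if $\bm v$ is extended to $\mathbb{Z}^d$ by the same formula,
\begin{equation}\label{growth}
|v_{\kk}|\le C(1+|\kk|/n)\|\bm v\|,\qquad\kk\in\mathbb{Z}^d.
\end{equation}

The next lemma uses the method of band-limited majorants from the large sieve; see \cite{moitra} for its use in super-resolution.

\begin{lem}\label{lem.orth}
There is a constant $\rho_0\ge4$ such that the following holds for all large $n$. Let the measures $\nu_l$ have at most two atoms each, and let their supports be at mutual distance at least $\rho/2$. Then
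\begin{equation}\label{orth}
\frac56\sum_l\|\F\nu_l\|^2\le\Big\|\sum_l\F\nu_l\Big\|^2\le\frac54\sum_l\|\F\nu_l\|^2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $Q=(0,1]^d$ and $\kappa>0$. Choose smooth compactly supported functions $g_-\le1_Q\le g_+$ on $\mathbb{R}^d$ with $\int(g_+-g_-)(1+|\bm y|)^2d\bm y\le\kappa$. Fix a nonnegative Schwartz function $\zeta$ with integral one and compactly supported Fourier transform. The function $\omega=\zeta*(1+|\cdot|)^{-d-3}$ is band-limited and comparable to $(1+|\bm y|)^{-d-3}$.

Put $\zeta_b=b^d\zeta(b\,\cdot)$. As $b\to\infty$, $\zeta_b*g_\pm\to g_\pm$ in the Schwartz topology. So $|\zeta_b*g_\pm-g_\pm|\le\kappa\omega$ for some $b$. The functions $\phi_\pm=\zeta_b*g_\pm\pm\kappa\omega$ are band-limited and satisfy $\phi_-\le1_Q\le\phi_+$. By convergence of Riemann sums, for large $n$,
\begin{equation}\label{riemann}
\frac1N\sum_{\kk\in\mathbb{Z}^d}(\phi_+-\phi_-)(\kk/n)\,(1+|\kk|/n)^2\le C\kappa .
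\end{equation}

Choose $\rho_0\ge4$ so that the spectra of $\phi_\pm$ lie in $(-\rho_0/2,\rho_0/2)^d$. By Poisson summation, $\sum_{\kk}\phi_\pm(\kk/n)e^{j2\pi\f^T\kk}=0$ whenever $|\f|\ge\rho/2$. The quadratic forms
\[
q_\pm(\bm v)=N^{-1}\sum_{\kk\in\mathbb{Z}^d}\phi_\pm(\kk/n)|v_{\kk}|^2
\]
are therefore additive over the signals $\bm v_l=\F\nu_l$. We have $q_-\le\|\cdot\|^2\le q_+$. By (\ref{growth}) and (\ref{riemann}), $q_+(\bm v_l)-q_-(\bm v_l)\le C\kappa\|\bm v_l\|^2$. Choosing $\kappa$ small proves (\ref{orth}).
\end{IEEEproof}

Given two $\rho$-separated measures, pair an atom of one with an atom of the other when their distance is less than $\rho/2$. Each atom belongs to at most one pair. We call the pairs and the remaining single atoms the \emph{groups} of the two measures. Distinct groups are at distance at least $\rho/2$, so Lemma \ref{lem.orth} applies to the difference of the measures. Together with (\ref{two}), it gives
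\begin{equation}\label{Dbound}
D(\mu')\le C\|\F\mu'-\bm X\|
\end{equation}
for every $\rho$-separated $\mu'$.

\subsection{Proof of Proposition \ref{prop.det}}\label{pf.det}
We show that each stage preserves the invariant
\begin{equation}\label{inv}
\|\F\hat\mu-\bm X\|\le\sigma .
\end{equation}
The following three lemmas assume (\ref{inv}) and the hypotheses of the proposition. Their constants do not depend on $\eta$.

\begin{lem}\label{lem.prune}
(Proof in Section \ref{pf.prune}). Step 1 ends after at most $N$ rounds, and then $\|\F\tilde\mu-\bm X\|\le C_1\sigma$.
\end{lem}

\begin{lem}\label{lem.imp}
(Proof in Section \ref{pf.imp}). The array of Step 2 satisfies $\|\bm V-\bm X\|\le C_2\eta\sigma+2\xi$.
\end{lem}

\begin{lem}\label{lem.refit}
(Proof in Section \ref{pf.refit}). If $\|\bm V-\bm X\|\le\sigma/100$, then Step 3 ends after at most $800N$ moves, and then $\|\F\mu'-\bm X\|\le\sigma/2$.
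\end{lem}

Fix $\eta=\min\{1/5,1/(200C_2)\}$. While $\sigma>400\xi$, Lemma \ref{lem.imp} gives $\|\bm V-\bm X\|\le\sigma/100$. By Lemma \ref{lem.refit}, (\ref{inv}) then holds again after $\sigma$ is halved.

It remains to check the initialization. By (A1) and (\ref{orth}),
\[
\|\bm X_{E_0\cup\Omega}\|\le2\eta\Big(\sum_i|x_i|^2\Big)^{1/2}\le\tfrac12\|\bm X\| .
\]
Outside $E_0\cup\Omega$ we have $\bm X=\bm Y-\bm W$. Hence $\|\bm X\|\le2(\|\bm Y_{E_0^c}\|+\xi)$, which is (\ref{inv}) for $\hat\mu=0$. At termination, (\ref{inv}) and (\ref{Dbound}) give (\ref{mainbound}).

Since $\|\bm Y_{E_0^c}\|\le\|\bm Y_{\Omega^c}\|\le\|\bm X\|+\xi$, there are at most $\log_2(2+\|\bm X\|/\xi)$ stages. Test (i) asks whether a Hermitian matrix of order $s$ is positive semidefinite. Symmetric Gaussian elimination decides this and produces a violating vector if there is one. The other tests are counts, and $|\mathcal{C}|$ is polynomial in $N$ for fixed $d$. Each stage therefore takes $N^{\mathcal{O}(1)}$ operations. \hfill$\blacksquare$

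\subsection{Proof of Lemma \ref{lem.prune}}\label{pf.prune}
Every round deletes an atom, and a $\rho$-separated set has at most $\rho^{-d}\le N/2$ points. This bounds the number of rounds.

In a given round, let $\psi_{\mathrm g}$ and $\psi_{\mathrm s}$ be the total scores of the genuine and the spurious atoms. We claim that
\begin{equation}\label{score}
\psi_{\mathrm g}\le3\psi_{\mathrm s}.
\end{equation}
In case (i), Lemma \ref{lem.pert} and (A1) give $\psi_{\mathrm g}\le C_0^2\gamma(T,E)^2\le C_0^2\eta^2$, while the total score exceeds $4C_0^2\eta^2$. It does not matter that $E$ depends on the data, because (A1) covers all sets of size $s$. In case (ii), (A2) gives $\psi_{\mathrm g}\le K$, while the total exceeds $2K$. In case (iii), let $m>2G$ be the number of pairs, so the total score is $2m$. By (A2), at most $G$ pairs consist of two genuine atoms. Thus $\psi_{\mathrm s}\ge m-G>m/2$, and (\ref{score}) follows.

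The spurious atoms have a total initial budget of at most $D(\hat\mu)^2$. By (\ref{score}), the genuine atoms lose a total of at most $3D(\hat\mu)^2$ over all rounds. An atom is deleted only when it has lost its whole budget. So the squared moduli of the deleted amplitudes sum to at most $4D(\hat\mu)^2$. By (\ref{orth}), (\ref{Dbound}) and (\ref{inv}),
\[
\|\F(\hat\mu-\tilde\mu)\|^2\le5D(\hat\mu)^2\le C\sigma^2 .
\]
The triangle inequality completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem.imp}}\label{pf.imp}
Put $\bm H=\F\tilde\mu-\bm X$, and split it into the spurious atoms of $\tilde\mu$ and the rest. Bound the first part by the definition of coherence. Bound the second by (\ref{pert}), with $x_i'=0$ and $\f_i'=\f_i$ for an unmatched source. For any $B\subset J$ this gives
\[
\|\bm H_B\|\le C\big(\gamma(S,B)+\gamma(T,B)\big)D(\tilde\mu).
\]
At the end of Step 1, $\gamma(S,E)\le2C_0\eta$ and $S$ is $(2K,2G)$-regular. Thus $\gamma(S,\Omega)\le\eta$ by (A3). Using (A1), (\ref{Dbound}) and Lemma \ref{lem.prune}, we get
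\begin{equation}\label{Hsmall}
\|\bm H_E\|+\|\bm H_\Omega\|\le C\eta\sigma .
\end{equation}

Let $\bm R=\bm Y-\F\tilde\mu=\bm Z+\bm W-\bm H$. The set $E$ carries the $s\ge|\Omega|$ largest entries of $\bm R$, so
\[
\|\bm R_{\Omega\setminus E}\|\le\|\bm R_{E\setminus\Omega}\|\le\xi+\|\bm H_E\| .
\]
The array $\bm V-\bm X$ equals $\bm H$ on $E$, $\bm H+\bm R$ on $\Omega\setminus E$, and $\bm W$ elsewhere. Therefore $\|\bm V-\bm X\|\le2\|\bm H_E\|+\|\bm H_\Omega\|+2\xi$, and (\ref{Hsmall}) proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem.refit}}\label{pf.refit}
The objective starts below $4\sigma^2$, which bounds the number of moves.

We first move the sources onto $\mathcal{C}$, using $D(\hat\mu)\le C\sigma$. Suppose that $x\delta_{\f}$ is matched with an atom $x'\delta_{\f'}$ of $\hat\mu$ with $|x'|\ge\sigma$. Then $|x|\le C|x'|$ and, for large $n$,
\[
|\f-\f'|\le C\sigma/(n|x'|)\le\sigma/|x'| .
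\]
So $\mathcal{C}$ has a point within $n^{-d-1}\sigma/|x'|$ of $\f$. Every other source has $|x|\le C\sigma$ and lies within $n^{-d-1}$ of $\mathcal{C}$. In both cases, moving the source to that point changes its signal by at most $C\sigma/N$ in norm. Call the resulting measure $\mu^*$. For large $n$ it is $2\rho$-separated, and (\ref{orth}) gives
\begin{equation}\label{star}
\|\F\mu^*-\bm X\|\le C\sqrt r\,\sigma/N\le\sigma/100 .
\end{equation}

Now let $\mu'$ be the final measure of Step 3, and put $\nu=\mu^*-\mu'$ and $\bm R=\bm V-\F\mu'$. We split $\nu$ into pieces $\nu_l$. For each atom of $\mu^*$, one piece is that atom minus all atoms of $\mu'$ at distance less than $\rho$ from it. No atom of $\mu'$ is used twice, since $\mu^*$ is $2\rho$-separated. Each remaining atom of $\mu'$, with a minus sign, is a piece of its own. There are at most $N$ pieces.

For each $l$, some move gives an objective no larger than that of $\mu'+\nu_l$. By the stopping rule,
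\begin{equation}\label{local}
2\operatorname{Re}\langle\bm R,\F\nu_l\rangle\le\|\F\nu_l\|^2+\frac{\sigma^2}{200N}.
\end{equation}
Each piece is a union of groups of $\mu^*$ and $\mu'$. Apply the upper bound in (\ref{orth}) to each piece and the lower bound to $\nu$. This gives $\sum_l\|\F\nu_l\|^2\le\frac32\|\F\nu\|^2$.

Put $y=\|\F\nu\|$. We have $\bm R=\F\nu+(\bm V-\F\mu^*)$ and $\|\bm V-\F\mu^*\|\le\sigma/50$. Summing (\ref{local}) over $l$ yields
\[
2y^2-\frac{\sigma y}{25}\le\frac32y^2+\frac{\sigma^2}{200}.
\]
Hence $y\le0.18\sigma$, and (\ref{star}) completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop.rand}}\label{pf.rand}
In this section constants may also depend on $\delta$. We use two published results. The first is Bourgain's theorem, in the random form in which it is proved.

\begin{lem}\label{lem.bourgain}
(\cite{bourgain}; see also \cite{talagrand}). For every $q>2$ there is a constant $B_q$ with the following property. Take $N$ orthonormal functions on a probability space, all bounded by one in modulus, and select a Bernoulli$(N^{2/q-1})$ subset of them. With probability at least $1/2$, every linear combination $u$ of the selected functions satisfies $\|u\|_{L^q}\le B_q\|u\|_{L^2}$.
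\end{lem}

\begin{lem}\label{lem.rip}
(\cite{rv}, \cite[Theorem 12.31]{fr}). Let $\bm\Phi$ be an $M\times M$ unitary matrix with entries of modulus $M^{-1/2}$. Form $\bm\Phi'$ from $m$ rows drawn independently and uniformly. If $m\ge Cb\log^4M$, with $C$ absolute, then with probability at least $1-M^{-\log^3M}$ every $b$-sparse vector satisfies $\|\bm\Phi'\bm x\|_2^2\le\frac{3m}{2M}\|\bm x\|_2^2$.
\end{lem}

Fix $a=\eta^2/(7\cdot2^dC_0^2)$. The rows hit by a Poisson$(2aM)$ number of uniform draws form a Bernoulli set with parameter $1-e^{-2a}\ge a$. This number exceeds $m=\lceil4aM\rceil$ with probability at most $e^{-cM}$. Lemma \ref{lem.rip} therefore has the following consequence for large $M$. If $\Lambda$ is a Bernoulli set of rows with parameter at most $a$, then with probability at least $1-1/M$,
\begin{equation}\label{rip}
\|\bm\Phi_{\Lambda,B}\|_{\mathrm{op}}^2\le7a\quad\text{whenever }|B|\le c_1M/\log^4M ,
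\end{equation}
where $c_1>0$ depends only on $d$.

\emph{Parameters.} By monotonicity, assume that $p$ equals its upper bound in Theorem \ref{thm.main}, and take $c$ so small that $p\le a$. Let $R=n^{d-\delta}$ in cases (a) and (b), and $R=cN/\log^4N$ in case (c), so that $r\le R$. Set
\begin{align*}
s&=\lfloor2^{d+1}pN\rfloor,\\
K&=\lceil4\cdot3^{d-1}R/n^{d-1}+(d+1)\log n\rceil .
\end{align*}
Set $G=3\lceil d/\delta\rceil$ in case (b), and $G=\infty$ otherwise.

\emph{Condition (A1).} By Chernoff's bound, $|\Omega_I|\le2pN$ for all $I$ with probability at least $1-1/n$. Then $|\Omega|\le s$.

Generate the frequencies by rejection sampling from independent uniform proposals. Accept a proposal with probability equal to half of the current conditional density at that point. Each proposal is then accepted with probability $1/2$, whatever the past. Except with probability $Ce^{-c'R}$, an independent Poisson$(8R)$ number of proposals is enough to produce all of $T$. On this event $[T]$ is contained in a Bernoulli$(8R/N)$ subset $\Lambda$ of $\mathbb{Z}_n^d$. Lemma \ref{lem.pert} then gives
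\[
\gamma(T,E)\le C_0\,\gamma(\Lambda/n,E)\quad\text{for all }E\subset J.
\]
The last coherence is the norm of a submatrix of the unitary Fourier matrix of $\mathbb{Z}_n^d$. In case (c), (\ref{rip}) proves (A1) when $c$ is small.

In cases (a) and (b), define $q$ by $1/2-1/q=\delta/(4d)$, so that $N^{2/q-1}=n^{-\delta/2}$. Call a set of characters good if it satisfies the conclusion of Lemma \ref{lem.bourgain}. Subsets of good sets are good. The union of $m=\lfloor n^{\delta/2}/8\rfloor$ independent copies of $\Lambda$ is a Bernoulli set with parameter at most $n^{-\delta/2}$. Hence $\mathbb{P}(\Lambda\text{ is good})^m\ge1/2$, and $\Lambda$ is good with probability at least $1-1/m$. For a good $\Lambda$ and $|E|\le s$, H\"older's inequality gives
\[
\gamma(\Lambda/n,E)\le B_q(2^{d+1}p)^{\delta/(4d)} .
\]
This is at most $\eta/C_0$ when $c$ is small.

\emph{Condition (A2).} Let $S$ be $\rho$-separated and within $1/n$ of $T$. Its points are matched to distinct sources. The rounded coordinates of matched points differ by at most one.

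Fix a line. The sources matched to points of $[S]$ on this line lie in a fixed tube of volume $(3/n)^{d-1}$. Let $\tau$ be the number of sources in the tube. Conditioning successively in Definition \ref{def.random},
\[
\mathbb{E}\,e^{\tau}\le\exp\big(2(e-1)r(3/n)^{d-1}\big).
\]
So $\mathbb{P}(\tau>K)\le n^{-d-1}$. A union bound over the $dn^{d-1}$ lines proves the bound on points, for all $S$ at once.

In case (b), suppose that a line contains more than $G=3m$ ordered pairs of $[S]$ with a given nonzero difference, where now $m=\lceil d/\delta\rceil$. Each pair meets at most two others, so there are $m$ disjoint pairs. They are matched to $2m$ distinct sources. In each pair, the first source lies in the tube. The second lies in a box of volume $(5/n)^d$ determined by the first source and the difference. Any $2m$ of the frequencies have joint density at most $2^{2m}$. The probability that such sources exist is therefore at most
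\[
\big(4r^2(3/n)^{d-1}(5/n)^d\big)^m\le(Cn^{-2\delta})^m\le C'n^{-2d}.
\]
There are at most $dn^d$ choices of a line and a difference, and (A2) follows.

\emph{Condition (A3).} Let $S$ be $(2K,2G)$-regular. By Lemma \ref{lem.pert} and (\ref{omega}),
\[
\gamma(S,\Omega)^2\le C_0^2\sum_I\gamma([S]/n,\Omega_I)^2 .
\]
By the choice of $a$, it suffices to bound each term of the sum by $7a$.

Let $\bm U=\sum_{\bm l\in[S]}x_{\bm l}\at(\bm l/n)$. Collect the frequencies according to their coordinates $\bm b$ outside $I$:
\[
u_{\bm b}(\kk_I)=\sum_{\bm l\in[S]:\ \bm l_{I^c}=\bm b}x_{\bm l}\,e^{j2\pi\bm l_I^T\kk_I/n}.
\]
The set $\Omega_I$ places no restriction on the coordinates outside $I$. Parseval's identity in those coordinates gives
\begin{equation}\label{slices}
\|\bm U_{\Omega_I}\|^2=\sum_{\bm b}n^{-|I|}\sum_{\kk_I\in\Lambda_I}|u_{\bm b}(\kk_I)|^2 .
\end{equation}
Let $e_{\bm b}$ be the sum of $|x_{\bm l}|^2$ over the terms of $u_{\bm b}$. We show that the $\bm b$th summand of (\ref{slices}) is at most $7ae_{\bm b}$.

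Suppose first that $\Lambda_I$ is random, and put $M=n^{|I|}$. Each $u_{\bm b}$ has at most $2Kn^{|I|-1}$ terms. In all three cases this is at most $c_1M/\log^4M$, for small $c$ and large $n$. So (\ref{rip}) gives the required bound for all $S$ at once, with probability at least $1-1/n$.

Suppose next that $|I|=1$ and $\Lambda_I$ is chosen by the adversary. Then $G$ is finite, and we use Rudin's fourth moment argument \cite{rudin}. Write $u_{\bm b}(k)=\sum_ly_le^{j2\pi lk/n}$. Each nonzero difference occurs at most $2G$ times among its frequencies. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_{k=1}^n|u_{\bm b}(k)|^4=\sum_{t\in\mathbb{Z}_n}\Big|\sum_{l-l'=t}y_l\overline{y_{l'}}\Big|^2\le(1+2G)e_{\bm b}^2 .
\]
Thus, for every $\Lambda_I$ with at most $pn$ elements, the summand is at most $\sqrt{p(1+2G)}\,e_{\bm b}$. This is at most $7ae_{\bm b}$ when $c$ is small, which proves (A3).

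The exceptional probabilities above sum to at most $Cn^{-\delta/2}$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{candes} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{demix} C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng, ``Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers,'' arXiv:1609.02247, 2016.
\bibitem{vha} I. Valiulahi, F. Haddadi, and A. Amini, ``Robustness of two-dimensional line spectral estimation against spiky noise,'' arXiv:1807.01185, 2018.
\bibitem{studer} C. Studer, P. Kuppinger, G. Pope, and H. B\"olcskei, ``Recovery of sparsely corrupted signals,'' arXiv:1102.1621, 2011.
\bibitem{emac} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' arXiv:1304.8126, 2013.
\bibitem{xu} H. Xu, C. Caramanis, and S. Sanghavi, ``Robust PCA via outlier pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
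\bibitem{mmv} H. Maskan, S. Daei, and M. H. Kahaei, ``Demixing sines and spikes using multiple measurement vectors,'' arXiv:2004.00259, 2020.
\bibitem{tcda} W. Wang, T. Zhang, T. Dong, and L. Zhang, ``TCDA: Robust 2D-DOA estimation for defective L-shaped arrays,'' arXiv:2602.21146, 2026.
\bibitem{orf} G. I. Orfanidis, D. A. Pados, G. Sklivanitis, and E. S. Bentley, ``Super-resolution multi-signal direction-of-arrival estimation by Hankel-structured sensing and decomposition,'' arXiv:2604.26793, 2026.
\bibitem{spin} C. Hegde and R. G. Baraniuk, ``Signal recovery on incoherent manifolds,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{bhatia} K. Bhatia, P. Jain, and P. Kar, ``Robust regression via hard thresholding,'' in \emph{Proc. NIPS}, 2015.
\bibitem{localratio} R. Bar-Yehuda and S. Even, ``A local-ratio theorem for approximating the weighted vertex cover problem,'' \emph{Ann. Discrete Math.}, vol. 25, 1985.
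\bibitem{filter} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, ``Robust estimators in high dimensions without the computational intractability,'' in \emph{Proc. FOCS}, 2016.
\bibitem{his} C. Hegde, P. Indyk, and L. Schmidt, ``Approximation algorithms for model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{cspw} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, ``Rank-sparsity incoherence for matrix decomposition,'' \emph{SIAM J. Optim.}, vol. 21, 2011.
\bibitem{bourgain} J. Bourgain, ``Bounded orthogonal systems and the $\Lambda(p)$-set problem,'' \emph{Acta Math.}, vol. 162, 1989.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
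\bibitem{moitra} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. STOC}, 2015.
\bibitem{talagrand} M. Talagrand, ``Sections of smooth convex bodies via majorizing measures,'' \emph{Acta Math.}, vol. 175, 1995.
\bibitem{rudin} W. Rudin, ``Trigonometric series with gaps,'' \emph{J. Math. Mech.}, vol. 9, 1960.
\end{thebibliography}
\end{document}
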